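# On the Population Bounds of Sign-Sparse Optimization: Two Scalar Inequalities Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

SignSparseSGD and DynSignSparseSGD move a few coordinates of each parameter block along the signs of a noisy gradient. Their main guarantee bounds a weighted average of population gradients along the trajectory. Its existing proof solves a blockwise linear program and then treats the two optimizers with separate alignment lemmas. We show that neither ingredient is needed. Two inequalities between real numbers, summed over two index sets, give both bounds in one argument. The proof uses no auxiliary lemma, no duality, and no case distinction between correct and incorrect signs. The assumptions and constants are unchanged.

## 1 Introduction

Mrabah et al. (2026) adapt vision–language models from a few labeled examples by sparse sign updates. SignSparseSGD selects its coordinates once, whereas DynSignSparseSGD selects them again at every step. Their main theorem (Theorem 1, Appendix F.6) controls the population gradient of both optimizers without assuming unbiased gradient estimates.

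Gradient error can harm such an update in two ways. It can select the wrong coordinates, and it can reverse the signs of the selected ones. For a fixed support, the original proof handles sign reversal by cases. For a refreshed support, it identifies the update with a linear maximizer over a polytope and computes in the associated norm. General analyses of sign and normalized methods rely on the same geometry. We ask whether the theorem needs this geometry at all.

It does not. If real numbers $g$ and $h$ differ by at most $a$, then

$$
|h|-a\;\le\;|g|\;\le\;h\operatorname{sgn}(g)+a .
$$

The left side contains the gradient magnitude that we want to bound. The right side contains the first-order decrease of a sign step, whether or not the sign is correct. The middle term is the score by which the optimizer ranks coordinates. It is therefore enough to sum the left inequality over the coordinates being measured and the right one over those being updated.

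**Contributions.** **(1)** We prove the full theorem for both optimizers from these two inequalities. **(2)** We identify the steps that this removes from the original proof and from the shortest general arguments we know. **(3)** Appendix A extends the argument to arbitrary masks and shows that the coefficient of the bias term is optimal.

## 2 Related Work

**Sign-based optimization.** Bernstein et al. (2018) analyze dense SignSGD under coordinate-wise smoothness by isolating the coordinates with incorrect signs. Park and Lee (2023) treat top-$k$ signs with majority vote, assuming unbiased gradients and uniformly distributed supports. We keep the standard smoothness and telescoping step of this literature.

**Linear-oracle analyses.** The shortest general arguments we know take two forms. The *comparator* argument compares the linear maximizers for the noisy and exact gradients (Reddi et al. 2016, proof of Theorem 2). The *dual-norm* argument bounds the loss in one normalized step by twice the dual norm of the error (Cutkosky and Mehta 2021, Lemma 1). Pethick et al. (2025) and Kovalev (2025) develop oracle-based analyses for arbitrary norms, and Lagzian et al. (2026) give a pathwise bound for inexact oracles. Both arguments can be adapted to the present theorem once its geometry has been established. Section 4 compares them with ours.

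**Selection under noise.** Comparing a selected candidate with an ideal one through their noisy scores is the classical argument for empirical risk minimization (Devroye, Györfi, and Lugosi 1996, Chapter 8). Mrabah et al. (2026, Appendix H.1) use it to bound support-selection regret, separately from their convergence proof. That calculation is the closest antecedent of ours. We replace its estimate $|g|\le|h|+a$ by $|g|\le h\operatorname{sgn}(g)+a$, which is the one-dimensional form of a step in the dual-norm argument. After this change, the selection calculation proves the convergence theorem itself.

## 3 Proposed Scalar Proof

**Setup and notation.** The blocks $\mathcal I_1,\dots,\mathcal I_R$ partition $\{1,\dots,d\}$ and have integer budgets $1\le k_r\le|\mathcal I_r|$. An index set is *admissible* if it contains exactly $k_r$ coordinates of each block $\mathcal I_r$. For $v\in\mathbb R^d$, let $\operatorname{Top}(v)$ collect the $k_r$ coordinates of largest magnitude in each block, under any tie rule. Let $\|v\|_{[\mathbf k]}$ be the sum of these magnitudes, and write $\|v_J\|_1=\sum_{i\in J}|v_i|$. Since the largest entries have the largest sum,

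$$
\|v_J\|_1\le\|v\|_{[\mathbf k]}\quad\text{for every admissible }J,\ \text{with equality for }J=\operatorname{Top}(v).
\tag{1}
$$

We use no other property of $\|\cdot\|_{[\mathbf k]}$.

Let $F$ be the population risk and $f$ the empirical risk on the labeled sample $D$. Both are differentiable. At iterate $\Theta_t$, the optimizer receives a stochastic gradient $g_t$. The population gradient, finite-shot bias, and minibatch error are

$$
h_t=\nabla F(\Theta_t),\qquad e_t=\nabla f(\Theta_t)-h_t,\qquad \xi_t=g_t-\nabla f(\Theta_t).
$$

Thus $g_t=h_t+e_t+\xi_t$. The source writes $e_D(\Theta_t)$ for $e_t$.

Given a deterministic $\Theta_0$ and deterministic steps $\lambda_t>0$, the update is

$$
\Theta_{t+1}=\Theta_t-\lambda_ts_t,\qquad s_{t,i}=\mathbf 1\{i\in S_t\}\operatorname{sgn}(g_{t,i}),
\tag{2}
$$

with $\operatorname{sgn}(0)=0$. SignSparseSGD takes $S_t=S=\operatorname{Top}(g_0)$. DynSignSparseSGD takes $S_t=\operatorname{Top}(g_t)$.

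Fix a horizon $T\ge1$. All sums over $t$ run from $0$ to $T-1$. Put $\Lambda_T=\sum_t\lambda_t$ and

$$
\mathcal A_T=\bigl\{\Theta:\ \|\Theta-\Theta_0\|_\infty\le\Lambda_T,\ \ \|(\Theta-\Theta_0)_{\mathcal I_r}\|_1\le k_r\Lambda_T\ \text{for all }r\bigr\}.
$$

**Assumption 1 (Population smoothness).** There are $F_\star\in\mathbb R$ and $L\in\mathbb R_+^d$ such that, for all $\Theta,\Theta'\in\mathcal A_T$, we have $F(\Theta)\ge F_\star$ and

$$
F(\Theta')\le F(\Theta)+\langle\nabla F(\Theta),\Theta'-\Theta\rangle+\frac12\sum_{i=1}^dL_i(\Theta_i'-\Theta_i)^2 .
$$

This is Assumption 1(1) of the source. The selected curvature is $L_t^{\mathrm{sel}}=\sum_{i\in S_t}L_i$. The mass missed by the static support is $\mathcal E_{\mathrm{miss},t}(S)=\|h_t\|_{[\mathbf k]}-\|h_{t,S}\|_1$.

**Theorem 1 (Trajectory-wise population bounds; Mrabah et al. 2026).** *Under Assumption 1, SignSparseSGD satisfies*

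$$
\begin{aligned}
\frac1{\Lambda_T}\sum_t\lambda_t\,\mathbb E\bigl[\|h_t\|_{[\mathbf k]}\mid D,S\bigr]
\le{}&\frac{F(\Theta_0)-F_\star}{\Lambda_T}+\frac{\|L_S\|_1}{2\Lambda_T}\sum_t\lambda_t^2\\
&+\frac1{\Lambda_T}\sum_t\lambda_t\,\mathbb E\bigl[\mathcal E_{\mathrm{miss},t}(S)\mid D,S\bigr]\\
&+\frac2{\Lambda_T}\sum_t\lambda_t\,\mathbb E\bigl[\|e_{t,S}\|_1+\|\xi_{t,S}\|_1\mid D,S\bigr],
\end{aligned}
\tag{3}
$$

*and DynSignSparseSGD satisfies*

$$
\begin{aligned}
\frac1{\Lambda_T}\sum_t\lambda_t\,\mathbb E\bigl[\|h_t\|_{[\mathbf k]}\mid D\bigr]
\le{}&\frac{F(\Theta_0)-F_\star}{\Lambda_T}+\frac1{2\Lambda_T}\sum_t\lambda_t^2\,\mathbb E\bigl[L_t^{\mathrm{sel}}\mid D\bigr]\\
&+\frac2{\Lambda_T}\sum_t\lambda_t\,\mathbb E\bigl[\|e_t\|_{[\mathbf k]}+\|\xi_t\|_{[\mathbf k]}\mid D\bigr].
\end{aligned}
\tag{4}
$$

*Proof.* Fix one realization of the run. Let $J_t=S$ for the static optimizer and $J_t=\operatorname{Top}(h_t)$ for the dynamic one. Put $a_{t,i}=|e_{t,i}|+|\xi_{t,i}|$, so that $|g_{t,i}-h_{t,i}|\le a_{t,i}$.

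**Step I: coordinate-wise comparison.** We have

$$
\sum_{i\in J_t}\bigl(|h_{t,i}|-a_{t,i}\bigr)
\;\le\;\sum_{i\in J_t}|g_{t,i}|
\;\le\;\sum_{i\in S_t}|g_{t,i}|
\;\le\;\langle h_t,s_t\rangle+\sum_{i\in S_t}a_{t,i}.
\tag{5}
$$

The first inequality is the triangle inequality in $\mathbb R$. The second is an equality for the static optimizer and is (1) for the dynamic one. The third holds term by term, because $|g_{t,i}|-h_{t,i}s_{t,i}=(g_{t,i}-h_{t,i})s_{t,i}\le a_{t,i}$ for $i\in S_t$.

**Step II: telescoping.** Update $t$ moves at most $k_r$ coordinates of block $r$, each by at most $\lambda_t$. Hence $\Theta_0,\dots,\Theta_T\in\mathcal A_T$, and Assumption 1 gives

$$
\lambda_t\langle h_t,s_t\rangle\le F(\Theta_t)-F(\Theta_{t+1})+\tfrac12\lambda_t^2L_t^{\mathrm{sel}} .
$$

Multiply (5) by $\lambda_t$, insert this estimate, and sum over $t$. Since $F(\Theta_T)\ge F_\star$,

$$
\sum_t\lambda_t\|h_{t,J_t}\|_1
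\le F(\Theta_0)-F_\star+\frac12\sum_t\lambda_t^2L_t^{\mathrm{sel}}
+\sum_t\lambda_t\Bigl(\sum_{i\in J_t}a_{t,i}+\sum_{i\in S_t}a_{t,i}\Bigr).
\tag{6}
$$

For the static optimizer, $\|h_{t,J_t}\|_1=\|h_t\|_{[\mathbf k]}-\mathcal E_{\mathrm{miss},t}(S)$, $L_t^{\mathrm{sel}}=\|L_S\|_1$, and each inner sum equals $\|e_{t,S}\|_1+\|\xi_{t,S}\|_1$. For the dynamic optimizer, $\|h_{t,J_t}\|_1=\|h_t\|_{[\mathbf k]}$, and each inner sum is at most $\|e_t\|_{[\mathbf k]}+\|\xi_t\|_{[\mathbf k]}$ by (1). Dividing by $\Lambda_T$ and taking conditional expectations gives (3) and (4). ∎

**Scope.** Equation (6) holds for every realization. Therefore, ties, zero gradient entries, and the dependence between the mask and the signs need no separate treatment.

## 4 Results and Discussion

**Main comparison.** The original proof rests on five preliminary results of Mrabah et al. (2026). Their Proposition 1 solves the blockwise linear program. Lemmas 1 and 2 give reachability and one-step descent. Lemma 3 proves static alignment by cases, and Lemma 6 derives dynamic alignment from Proposition 1. The three inequalities in (5) replace Proposition 1, Lemma 3, and Lemma 6 together. The routine content of Lemmas 1 and 2 remains and is proved at the start of Step II.

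**Comparison with general arguments.** Write $w=g-h$, and let $s$ maximize $\langle g,\cdot\rangle$ over a symmetric set of directions with support function $\|\cdot\|_*$. The dual-norm argument is

$$
\langle h,s\rangle=\|g\|_*-\langle w,s\rangle\ge\|g\|_*-\|w\|_*\ge\|h\|_*-2\|w\|_* .
$$

The comparator argument takes a maximizer $u$ of $\langle h,\cdot\rangle$ and uses $\langle h,u-s\rangle\le\langle w,s-u\rangle\le2\|w\|_*$.

These calculations are about as long as (5), but they do not yet concern the two optimizers. One must still choose a direction set, compute its support function, and verify that the sparse sign step attains the maximum. This is needed once for each optimizer and is the content of the source's Proposition 1. Equation (5) starts directly from the update rule. Table 1 summarizes the difference.

| Ingredient | Original proof | Dual norm | Comparator | This proof |
|---|---|---|---|---|
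| Linear maximization over directions | yes | yes | yes | no |
| Triangle inequality for the top-$\mathbf k$ norm | yes | yes | avoidable | no |
| Cases for correct and incorrect signs | yes | no | no | no |
| Extra input for the static optimizer | second alignment lemma | second direction set | second direction set | take $J_t=S$ |
| Smoothness and telescoping | yes | yes | yes | yes |

*Table 1: Ingredients needed to obtain both bounds of Theorem 1.*

**Effect of keeping the sign.** One could also avoid the geometry by bounding selection errors and sign errors separately. The regret bound in Appendix H.1 of the source charges the error once on $J_t$ and once on $S_t$. Its Lemma 3 charges it twice more on $S_t$. This route gives (4) with coefficient $4$ in place of $2$. The last inequality of (5) passes from $|g_{t,i}|$ directly to $h_{t,i}s_{t,i}$, so one charge on $S_t$ covers both kinds of error.

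**Limitations.** The earlier proofs are already short, and all of them, like ours, pay for the gradient error twice. The simplification consists of removing the geometric prerequisites and merging the two optimizers. It gives no new convergence rate. It also relies on coordinate-wise updates, whereas the general arguments cover spectral updates as well. The other theorems of the source, on calibrated alignment and confidence gating, are not our subject.

**Conclusion.** An observed gradient magnitude lies, up to the error, above the true magnitude and below the first-order decrease of its sign step. Selecting the largest observed magnitudes preserves this comparison. Together with smoothness, this proves both population bounds.

# Supplementary Material

## A Mask Selection and Sharpness Analysis

The proof of Theorem 1 does not depend on this appendix.

### A.1 Arbitrary masks

Only the middle inequality of (5) involves the selection rule. Stale, random, or approximate masks therefore cost one additive term, as in the approximate greedy rules of Nutini et al. (2015). This term can be computed from the observed gradient.

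**Corollary 1 (Pathwise bound for arbitrary masks).** *Let (2) use any admissible sets $S_t$, and put $\delta_t=\|g_t\|_{[\mathbf k]}-\|g_{t,S_t}\|_1$. Under Assumption 1, every realization satisfies*

$$
\sum_t\lambda_t\|h_t\|_{[\mathbf k]}
\le F(\Theta_0)-F_\star+\frac12\sum_t\lambda_t^2L_t^{\mathrm{sel}}
+\sum_t\lambda_t\bigl(\delta_t+2\|e_t\|_{[\mathbf k]}+2\|\xi_t\|_{[\mathbf k]}\bigr).
$$

*Proof.* Take $J_t=\operatorname{Top}(h_t)$. By (1), $\|g_{t,J_t}\|_1\le\|g_{t,S_t}\|_1+\delta_t$. Use this as the middle inequality of (5). The rest of the dynamic argument is unchanged. ∎

### A.2 Optimality of the bias coefficient

The source shows that the factor $2$ is sharp in its one-step Lemma 6. The next example shows that it remains sharp after telescoping.

**Proposition 1 (Sharpness along a trajectory).** *Over the problems satisfying Assumption 1, the coefficient $2$ of the bias term cannot be replaced by a smaller constant in either (3) or (4).*

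*Proof.* Take one block with $d=k_1=2$, so the two optimizers coincide and no mass is missed. Let $F(x,y)=\frac12(x+y)^2$, $\Theta_0=(1,0)$, and $\lambda_t=T^{-1/2}$. Assumption 1 holds with $L=(2,2)$ and $F_\star=0$.

Fix $c>1$. Use the per-example loss $F(x,y)+zx$, with $z$ uniform on $\{-c,c\}$. Its population risk is $F$. Condition on the one-example sample $D=\{-c\}$, which has probability $1/2$, and use its exact gradient. Then $e_t=(-c,0)$ and $\xi_t=0$.

Whenever $x+y=1$, we have $h_t=(1,1)$, $g_t=(1-c,1)$, and $s_t=(-1,1)$. This step preserves $x+y=1$, so these identities hold for all $t$. With a bias coefficient $C$, either bound reads

$$
2\le\frac1{2\sqrt T}+\frac2{\sqrt T}+Cc .
$$

Letting $T\to\infty$ and then $c\downarrow1$ gives $C\ge2$. ∎
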